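\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pj}{\mathcal{P}_j}
\newcommand{\Sgood}{S_{\mathrm{good}}}
\newcommand{\Sbad}{S_{\mathrm{bad}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Staircase of Sharp Thresholds for Robust Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

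\begin{document}
\maketitle

\begin{abstract}
We ask how weak a $k$-sparse spike in a Gaussian covariance can be and still be detected efficiently when an $\eps$-fraction of the samples is corrupted. As a function of the sample size, the answer is a staircase. For small $\eps$, the threshold at about $k^2$ samples is $2\eps\log(1/\eps)$. To first order it stays there until $k^6$ samples, where it drops by a factor of $9$. At $k^{2j}$ samples, for odd $j$, it is $2\eps\log(1/\eps)/j^2$. For negative spikes the steps occur at even $j$ instead. Our algorithms run in polynomial time for each $j$, and our statistical query and low-degree lower bounds match both the exponent and the leading constant. We also find the exact leading constant, at every sample exponent, for the error in robust sparse mean estimation and in spike recovery.
\end{abstract}

\section{Introduction}

A basic task in high dimensional statistics is to distinguish $\normal(0,I)$ from $\normal(0,I+\rho vv^T)$, where $v\in\R^d$ is an unknown $k$-sparse unit vector. On clean data, a weaker spike is only a little more expensive to detect. Efficient algorithms use about $k^2\log d/\rho^2$ samples, so the power of $k$ does not depend on $\rho$.

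Li \cite{Li17} studied this task when an adversary replaces an $\eps$-fraction of the samples. Given unlimited time, $O(k\log d/\rho^2)$ samples suffice as soon as $\rho$ exceeds a constant multiple of $\eps$. He gave an efficient test with $O(k^2\log d/\rho^2)$ samples for spikes that are larger by a logarithmic factor, and suggested that corruption creates no new computational gap for detection. Between these two thresholds, however, the spike is present in the data and invisible to its second moments.

\begin{question}
Exactly which spikes can be detected efficiently from $k^a$ corrupted samples, for each exponent $a>2$?
\end{question}

We answer this question to first order as $\eps\to0$. The logarithmic window turns out to contain infinitely many computational phase transitions, at explicit locations.

\subsection{Our Contribution}
Write $s=\min(d,k^2)$. The lower bounds below are for statistical query (SQ) algorithms and, in the case of detection, also for low-degree polynomials.

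\paragraph{Robust sparse PCA detection}
We allow the spike to have either sign.

\begin{theorem}[informal, see Theorem \ref{thm:detect}]
Let $|\rho|=2\eps\log(1/\eps)/x^2$, where $x>0$ is fixed and not an integer, and let $\eps$ be small. Let $j$ be the least odd integer above $x$ if $\rho>0$, and the least even integer above $x$ if $\rho<0$. Then $\widetilde O(s^j/\eps^2)$ samples suffice for detection in polynomial time, and the exponent $j$ cannot be lowered.
\end{theorem}

For $j=1$ the lower bound is the familiar one for clean data \cite{BR13}. For $k\le\sqrt d$, the weakest detectable spike, in units of $2\eps\log(1/\eps)$, is as follows.
\[
\begin{array}{l|cccccc}
\text{samples} & k^2&k^4&k^6&k^8&k^{10}&k^{12}\\ \hline
\rho>0 & 1&1&1/9&1/9&1/25&1/25\\
\rho<0 & \infty&1/4&1/4&1/16&1/16&1/36
\end{array}
\]
For example, weakening the spike from $2.01\,\eps\log(1/\eps)$ to $1.99\,\eps\log(1/\eps)$ raises the sample complexity from $k^2$ to $k^6$.

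This also corrects a statement in \cite{Li17}, where the threshold is given as $O(\eps\sqrt{\log 1/\eps})$. The second moment bound in Section 4.2 there needs $\eps\log(1/\eps)$ in place of this quantity, because deleting the $\eps n$ most extreme points in one coordinate lowers its variance by about $2\eps\log(1/\eps)$. Our lower bound shows that no SQ algorithm with $\mathrm{poly}(s/\eps)$ samples and polynomially many queries attains the stated threshold.

\paragraph{Robust sparse mean estimation}
Let $\beta_j$ be the largest slope at $0$ of a polynomial of degree at most $2j$ that is nonnegative on $\R$ and at most $1$ on $[-1,1]$. We have $\beta_1=1/2$ and $j-\pi/4\le\beta_j\le j$.

\begin{theorem}[informal, see Theorem \ref{thm:mean}]
For sample sizes between $s^j$ and $s^{j+1}$, the best $\ell_2$ error of an efficient estimator of a $k$-sparse mean is $(1+o(1))\,\eps\sqrt{2\log(1/\eps)}/\beta_j$.
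\end{theorem}

\paragraph{Robust sparse PCA recovery}
Recovery undergoes an all-or-nothing transition at the detection threshold.

\begin{theorem}[informal, see Theorem \ref{thm:recover}]
Let $\rho>0$, and let the sample size be between $s^j$ and $s^{j+1}$. Below the detection threshold, no efficient estimator has constant correlation with $v$. Above it, the smallest achievable sine of the angle to $v$ is
\[
(1+o(1))\,\frac{\sqrt{1+\rho}}{\rho}\cdot\frac{\eps\sqrt{\pi\log(1/\eps)}}{\beta_j}=o(1).
\]
\end{theorem}

This includes the regime $\rho=\omega(1)$, which was left open in \cite{Li17}. All three theorems allow $k=d$, and to our knowledge they are new in that case too.

\paragraph{Techniques}
Let $L=\sqrt{2\log(1/\eps)}$. Along any direction, the adversary can delete mass $\eps$ essentially anywhere in $[-L,L]$, and can insert mass anywhere on the line. Suppose a polynomial $P$ is nonnegative on $\R$ and at most $1$ on $[-1,1]$. Then the adversary can lower the mean of $P(\ip vX/L)$ by only about $\eps$, whereas the spike changes it by $\rho P''(0)/(2L^2)$. The best $P$ is the square of a Chebyshev polynomial, and the sign of its curvature at $0$ depends on the parity of the degree. This produces the staircase. When no such $P$ reveals the spike, convex duality gives a corruption that hides it from all moments of the corresponding order.

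The difficulty is to attain this bound without knowing $v$. The programs of \cite{Li17} choose weights that may discard any $\eps n$ points. They may therefore delete as many useful points as the adversary did, which costs a factor of two. Our filter discards only $o(\eps n)$ good points. The price is that the Hermite moment tensors need not be small when it stops. We show that they consist of a part that is negligible in all sparse directions and a part with only $O(1)$ large singular values. This yields a list of $O(1)$ \emph{visible directions}. A spike above the threshold must correlate with one of them, and one-dimensional tests tell it apart from directions planted by the adversary. The analysis controls only first moments of the features, so degree $2j$ costs $s^j$ samples, as the lower bound requires.

For mean estimation, we output the shortest approximately sparse vector that fits the visible directions. For recovery, we multiply each sample by the sign of its projection on the current estimate. This reduces the task to mean estimation with no loss in the constant.

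\subsection{Related Work}
Efficient robust sparse estimation began with \cite{Li17,DBS17}. Later algorithms are simpler or faster \cite{DKK19,CDG22,IP26}, or allow an unknown covariance \cite{DKK22}. The $k^2$ barrier for the mean is established in \cite{DKS17,BB20}, and statistical rates for robust sparse PCA appear in \cite{CGR18}. Against an adversary who can only add points, \cite{DKK24} obtain error $O(\eps)$ for the mean, and error $O(\eps/\rho)$ for the spike when $\eps\log(1/\eps)\lesssim\rho<1$.

The closest work is that of Diakonikolas, Kane and Stewart \cite{DKS17}. In the dense setting, they show that improving the errors $\eps\sqrt{\log1/\eps}$ for the mean or $\eps\log(1/\eps)$ for the covariance by a power of $\log(1/\eps)$ has superpolynomial SQ complexity. They also estimate the mean to error $O(\eps)$ in time $O_\eps(d^{O(\sqrt{\log1/\eps})})$. These results do not determine the achievable accuracy at any given exponent. Tradeoffs with unspecified constants in the exponent are also known for missing data \cite{DKP26,VPHK26} and for confidence sets \cite{DGKL26}.

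We borrow several ideas. Isolating a low-dimensional subspace of large moments and treating it separately is due to \cite{DKK18,DKS17}; see also \cite{DKP26}. Filtering with the large entries of a moment matrix is from \cite{DKK19}, and \cite{Li17} uses a slack matrix to absorb part of the empirical covariance. A reduction from robust PCA to mean estimation, by conditioning on a projection, appears in \cite{DKK24}. Obtaining high probability by treating a few clean points as outliers is in the spirit of \cite{DKP20}. Our lower bounds use the hidden direction method of \cite{DKS17}, its low-degree version (see \cite{MW21}), and the classical duality between moments and nonnegative polynomials (see \cite{DK23}). They apply to restricted models of computation, whose predictions can fail \cite{JV26}.

\section{Definitions}
We write $\|\cdot\|_p$ for the entrywise $\ell_p$ norm of a vector or tensor, and $\|\cdot\|$ for the spectral norm. For $v\neq0$, let $\sin(u,v)$ be the distance from $v/\|v\|_2$ to $\R u$. For unit vectors this equals $\|uu^T-vv^T\|$. As in \cite{Li17}, a set $S$ induces the dual norm $\|x\|_S^*=\sup_{y\in S}|\ip xy|$, which is $0$ if $S$ is empty.

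\begin{definition}[$\eps$-corruption]
An $\eps$-corrupted sample from $G$ is obtained from $n$ independent draws from $G$, called the clean sample, by letting an adversary who sees them replace at most $\eps n$ of them.
\end{definition}

Throughout, an integer $j\ge1$ and a number $\gamma\in(0,1)$ are fixed, $d\ge3$, and $\eps$ is sufficiently small in terms of the fixed parameters. The constants $c,C>0$ and those in $O(\cdot)$ depend only on fixed parameters. The notation $o(\cdot)$ refers to $\eps\to0$, uniformly in everything else. Put
\[
L=\sqrt{2\log(1/\eps)},\qquad s=\min(d,k^2),\qquad n_j=\frac{s^j\log^{j+1}d}{\eps^2}.
\]
Algorithms know $\eps$, $k$ and $\rho$. \emph{Efficient} means time polynomial in $n$ and $d^j$. We work with real arithmetic, and take singular value decompositions and convex quadratic programs to be solved exactly.

Let $\Pj$ be the compact set of real polynomials of degree at most $2j$ that are nonnegative on $\R$ and at most $1$ on $[-1,1]$. Define
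\[
\alpha_j^{\pm}=\max_{P\in\Pj}\pm\tfrac12P''(0),\qquad \beta_j=\max_{P\in\Pj}P'(0).
\]
We fix one maximizer for each of these three problems and call them the \emph{extremal polynomials}. By Lemma \ref{lem:extremal}, $\alpha_j^+$ is the square of the largest odd integer at most $j$, and $\alpha_j^-$ is the square of the largest even one.

\begin{definition}[SQ hardness]
An SQ algorithm adaptively queries functions $f:\R^d\to[-1,1]$ and receives $\E_Qf$ up to an adversarial additive error, called the tolerance. Here $Q$ is any distribution within total variation distance $\eps$ of the true one. A task is \emph{SQ-hard below $s^{j+1}$} if there is a $c>0$ such that, whenever $\eps\ge s^{-c}$, no algorithm making $\exp(s^c)$ queries of tolerance $s^{-(j+1-\gamma)/2}$ solves every instance with probability $2/3$.
\end{definition}

This tolerance is the accuracy of an average of $s^{j+1-\gamma}$ samples. The condition $\eps\ge s^{-c}$ holds, for instance, when $\eps$ is constant and $s\to\infty$.

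\paragraph{Robust sparse PCA detection}
The true distribution is $\normal(0,I)$ or $\normal(0,I+\rho vv^T)$ for a $k$-sparse unit vector $v$, and we must say which.

\begin{theorem}\label{thm:detect}
Let $\rho>-1$ be nonzero, and let $\alpha=\alpha_j^{\sgn\rho}$.
\begin{enumerate}
\item[(a)] If $\alpha|\rho|\ge(1+\gamma)\eps L^2$ and $n\ge n_j+C\log(2/\delta)/\eps^2$, an efficient algorithm solves detection from $n$ $\eps$-corrupted samples with probability $1-\delta$.
\item[(b)] If $\alpha|\rho|\le(1-\gamma)\eps L^2$ and $|\rho|\le\eps L^2/\gamma$, detection is SQ-hard below $s^{j+1}$. Moreover, there are a prior on $v$ and distributions $Q_v$ with $\dtv(Q_v,\normal(0,I+\rho vv^T))\le(1-\gamma/2)\eps$ for which the following holds. If $\eps\ge s^{-c}$ and $n\le s^{j+1-\gamma}$, then every polynomial $f$ of degree at most $s^c$ with mean $0$ and variance $1$ under $\normal(0,I)^{\otimes n}$ has $\E_v\E_{Q_v^{\otimes n}}f=o(1)$.
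\end{enumerate}
\end{theorem}

The second condition in (b) matters only when $\alpha=0$. By coupling, the adversary can produce a sample from $Q_v^{\otimes n}$ except with probability $e^{-c\eps n}$.

\paragraph{Robust sparse mean estimation}
The true distribution is $\normal(\mu,I)$ for a $k$-sparse $\mu$.

\begin{theorem}\label{thm:mean}
Let $e_j=\eps L/\beta_j$.
\begin{enumerate}
\item[(a)] From $n\ge n_j+C(k\log(d/\eps)+\log(1/\delta))/\eps^2$ $\eps$-corrupted samples, an efficient algorithm finds $\widehat\mu$ with $\|\widehat\mu-\mu\|_2\le(1+\gamma)e_j$ with probability $1-\delta$.
\item[(b)] Achieving error $(1-\gamma)e_j$ is SQ-hard below $s^{j+1}$.
\end{enumerate}
\end{theorem}

\paragraph{Robust sparse PCA recovery}
The true distribution is $\normal(0,I+\rho vv^T)$ with $\rho>0$, and we must estimate $v$.

\begin{theorem}\label{thm:recover}
Let $e_*=\sqrt{\pi/2}\;e_j\sqrt{1+\rho}/\rho$.
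\begin{enumerate}
\item[(a)] Suppose $\alpha_j^+\rho\ge(1+\gamma)\eps L^2$, so that $e_*=O(1/L)$. From $n\ge n_j+C(k\log(d(1+\rho)/\eps)+\log(1/\delta))/\eps^2$ $\eps$-corrupted samples, an efficient algorithm finds $\widehat v$ with $\sin(\widehat v,v)\le(1+\gamma)e_*$ with probability $1-\delta$.
\item[(b)] For the same $\rho$, achieving $\sin(\widehat v,v)\le(1-\gamma)e_*$ is SQ-hard below $s^{j+1}$.
\item[(c)] If $\alpha_j^+\rho\le(1-\gamma)\eps L^2$, achieving $\sin(\widehat v,v)\le1-\gamma$ is SQ-hard below $s^{j+1}$.
\end{enumerate}
\end{theorem}

The algorithms are in Sections \ref{sec:visible}--\ref{sec:recover}. All the lower bounds are proved in Appendix \ref{app:lower}.

\section{Preliminaries}

\subsection{Standard inequalities}
Below, the $\sigma_i$ are independent uniform signs.

\begin{fact}[Symmetrization and contraction \cite{LT91}]\label{fact:contract}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ integrable random vectors, let $S$ be bounded, and let $f:\R\to\R$ be $\lambda$-Lipschitz. Then
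\[
\E\sup_{y\in S}\Big|\frac1n\sum_if(\ip y{\xi_i})-\E f(\ip y{\xi_1})\Big|\le4\lambda\,\E\Big\|\frac1n\sum_i\sigma_i\xi_i\Big\|_S^*.
\]
\end{fact}

\begin{fact}[\cite{Tro16}]\label{fact:matrix}
Let $F_i$ be independent centered $d_1\times d_2$ random matrices, $F=\sum_iF_i$, and $\kappa=\max(\|\E FF^T\|,\|\E F^TF\|)$. For an absolute constant $C$,
\[
\E\|F\|\le C\sqrt{\kappa\log(d_1+d_2)}+C\log(d_1+d_2)\big(\E\max_i\|F_i\|^2\big)^{1/2}.
\]
\end{fact}

\begin{fact}[Blowing up \cite{Tal95}]\label{fact:blowup}
If a set has probability at least $1/2$ under a product measure with $n$ factors, then a random point is within Hamming distance $t$ of it except with probability $2e^{-t^2/n}$.
\end{fact}

We also use hard thresholding. Let $\mathrm{top}_k(y)$ keep the $k$ entries of $y$ of largest magnitude. If $x$ is $k$-sparse and $S$ is the union of the supports of $x$ and $\mathrm{top}_k(y)$, then
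\begin{equation}\label{eq:top}
\|\mathrm{top}_k(y)-x\|_2\le2\|(y-x)_S\|_2,
\end{equation}
because $\mathrm{top}_k(y)$ is a nearest $k$-sparse vector to $y_S$.

\subsection{Weak signals and Hermite polynomials}
The letters $g,t$ denote independent standard Gaussians unless stated otherwise. Let $W$ be either the constant $1$ or $\sqrt{\pi/2}\,|t|$, so that $\E W=1$. The second choice is needed only for recovery.

\begin{definition}
For a unit vector $z$, let $G(z,\nu,r)$ be the distribution on $\R^d$ that is $\nu W+\sqrt{1+r}\,g$ along $z$ and an independent standard Gaussian on $z^\perp$. It is \emph{$M$-weak} if $|\nu|\le M\eps L$ and $|r|\le M\eps L^2$.
\end{definition}

If $Z\sim G(z,\nu,r)$, $u$ is a unit vector and $a=\ip uz$, then
\begin{equation}\label{eq:proj}
\ip uZ\ \sim\ a\nu W+\sqrt{1+a^2r}\,g.
\end{equation}

Define the Hermite polynomials by $e^{\theta x-\theta^2/2}=\sum_mh_m(x)\theta^m/m!$. Every polynomial $P$ has the expansion
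\begin{equation}\label{eq:expand}
P(x/\ell)=\sum_{m\ge0}c_m\ell^{-m}h_m(x),\qquad c_m=\E P^{(m)}(g/\ell)/m!.
\end{equation}
Let $|P|$ denote the largest absolute value of a coefficient of $P$.

\begin{lemma}\label{lem:linear}
Let $X=\nu W+\sqrt{1+r}\,g$ with $|\nu|,|r|\le\eps L^3$, and let $L/2\le\ell\le L$. If $\deg P\le2j+1$, then
\[
\E P(X/\ell)-\E P(g/\ell)=\frac\nu\ell P'(0)+\frac r{2\ell^2}P''(0)+o\Big(\frac{|\nu|}L+\frac{|r|}{L^2}\Big)|P|.
\]
\end{lemma}
\begin{proof}
Comparing coefficients in $\E e^{\theta X-\theta^2/2}=e^{r\theta^2/2}\,\E e^{\theta\nu W}$ gives
\begin{equation}\label{eq:moments}
\E h_1(X)=\nu,\qquad\E h_2(X)=r+O(\nu^2),\qquad\E h_m(X)=O(\nu^2+r^2)\quad(3\le m\le2j+1).
\end{equation}
Substitute into (\ref{eq:expand}), using $c_m=P^{(m)}(0)/m!+O(|P|/L^2)$ and $\nu^2+r^2\le\eps L^3(|\nu|+|r|)$.
\end{proof}

Let $H_m(x)$ be the symmetric tensor of order $m$ with $\ip{H_m(x)}{u^{\otimes m}}=h_m(\ip ux)$ for all unit $u$. Under $\normal(0,I)$, the polynomial $f=\ip B{H_m}$ has $\E f^2\le m!\,\|B\|_2^2$. Hypercontractivity \cite{OD14} states that $\|f\|_{L^q}\le(q-1)^{m/2}\|f\|_{L^2}$ for $q\ge2$.

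The density of $\normal(x,1+r)$ relative to $\normal(0,1)$ has squared $L^2$ norm $(1-r^2)^{-1/2}e^{x^2/(1-r)}$. By Minkowski's inequality, for fixed $M$, the density of an $M$-weak $G$ relative to $\normal(0,I)$ thus has $L^2$ norm at most $2$. By Cauchy--Schwarz, for $Z\sim G$, $m\le2j$ and $q\ge2$,
\begin{equation}\label{eq:hyper}
\big(\E|\ip B{H_m(Z)}|^q\big)^{1/q}\le Cq^{m/2}\|B\|_2,
\end{equation}
where $C$ depends only on $j$.

\subsection{The set $\Pj$}

\begin{lemma}\label{lem:extremal}
We have $\alpha_j^+=i^2$ for the odd $i\in\{j-1,j\}$, and $\alpha_j^-=i^2$ for the even $i\in\{j-1,j\}$. Also $\beta_1=1/2$, and $j-\pi/4\le\beta_j\le j$.
\end{lemma}
\begin{proof}
We adapt the interpolation proof of Markov's inequality (see \cite{Riv90}). Let $i\in\{j-1,j\}$ and $\sigma=(-1)^{i-1}$. After averaging $P(x)$ with $P(-x)$, we may write $P(x)=q(x^2)$, and we must maximize $\sigma q'(0)$. Here $\deg q\le i+1$ and $0\le q\le1$ on $[0,1]$. Since $P\ge0$, the coefficient $c$ of $y^{i+1}$ in $q(y)$ is nonnegative. If $i=0$, then $\sigma q'(0)=-c\le0$, with equality for $P=1$.

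For $i\ge1$, let $y_l=\sin^2(l\pi/2i)$ for $0\le l\le i$, let $p_l$ be the Lagrange basis at these nodes, and let $\omega(y)=\prod_l(y-y_l)$. Then
\[
q'(0)=c\,\omega'(0)+\sum_lq(y_l)p_l'(0).
\]
The number $\omega'(0)$ has sign $(-1)^i$, and $p_l'(0)$ has sign $(-1)^{l-1}$. Hence $\sigma q'(0)\le\sum_{l\equiv i\,(\mathrm{mod}\ 2)}|p_l'(0)|$. Let $T_i$ be the Chebyshev polynomial. Equality holds for $P=T_i^2\in\Pj$, since then $c=0$ and $q(y_l)=\cos^2((i-l)\pi/2)$. The coefficient of $x^2$ in $T_i(x)^2$ is $\sigma i^2$, which proves the first claim.

If $a_0+a_1x+a_2x^2\in\mathcal P_1$, then $a_1\le2\sqrt{a_0a_2}\le a_0+a_2\le1-a_1$. So $\beta_1\le1/2$, and $(1+x)^2/4$ attains this. Bernstein's inequality for $2P-1$ gives $\beta_j\le j$. Finally, let $b=\sin(\pi/4j)$. The two polynomials $T_j(b\pm(1-b)x)^2$ lie in $\Pj$, and one of them has slope $(1-b)j/\cos(\pi/4j)\ge j-\pi/4$ at $0$.
\end{proof}

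\section{Concentration for Hermite features via dual norms}

We map each sample to the tuple of tensors
\[
\Phi(x)=\big(L^{-m}H_m(x)\big)_{m=1}^{2j},
\]
and give such tuples the Euclidean inner product. For a tensor $B_m$ of order $m$, we define a norm $N$ and its dual $N^*$ in one of two ways.
\begin{itemize}
\item In the \emph{sparse case} $k^2\le d$, let $N(B_m)=k^{-m/2}\|B_m\|_1$, so that $N^*(B_m)=k^{m/2}\|B_m\|_\infty$.
\item In the \emph{dense case} $k^2>d$, view $B_m$ as a $d^{\lfloor m/2\rfloor}\times d^{\lceil m/2\rceil}$ matrix. Let $N$ be its nuclear norm, so that $N^*$ is its spectral norm.
\end{itemize}
For a constant $R$, our two test sets are
\[
\B=\Big\{B:\|B\|_2\le1,\ \sum_mN(B_m)\le R\Big\},\qquad
\U=\big\{u\in\R^d:\|u\|_2=1,\ \|u\|_1\le L^{1/8}s^{j/2}\big\}.
\]
Since $k\le s$ and $\eps$ is small, $\U$ contains all unit vectors with $\|u\|_1=O(\sqrt k)$. Let $h=1+\gamma/8$, and for each extremal polynomial $P$ let $f_P(x)=\min(P(x/L),h)$. This function is $O(1/L)$-Lipschitz.

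\begin{theorem}\label{thm:conc}
Fix $M\ge1$. There is a constant $C_1$, depending only on $j$ and $M$, such that for every fixed $R$ the following holds. Let $G$ be $M$-weak, let $n\ge n_j$, and let $Z,Z_1,\dots,Z_n\sim G$ be independent. With probability $1-o(1)$,
\begin{align}
\Big\|\frac1n\sum_i\Phi(Z_i)\Big\|_\B^*&\le C_1\eps,\label{eq:R1}\\
\sup_{B\in\B}\frac1n\sum_i\big(|\ip B{\Phi(Z_i)}|-C_1\big)_+&\le\eps/\sqrt L,\label{eq:R2}\\
\sup_{u\in\U}\Big|\frac1n\sum_if(\ip u{Z_i})-\E f(\ip uZ)\Big|&\le\eps L^{1/4},\label{eq:R3}
\end{align}
where $f$ ranges over $\sin$, $\cos$ and the three functions $Lf_P$.
\end{theorem}
\begin{proof}
We first show that for $m\le2j$,
\begin{equation}\label{eq:rad}
\E N^*\Big(\frac1n\sum_i\sigma_iH_m(Z_i)\Big)=O\Big(\sqrt{\frac{s^j\log d}n}+\frac{s^j\log d\,\log^j(nd)}n\Big)=O(\eps).
\end{equation}
By (\ref{eq:hyper}) with $q=2+\log(nd)$, the largest entry among all the $H_m(Z_i)$ has $L^2$ norm $O(\log^j(nd))$. In the sparse case, apply Fact \ref{fact:matrix} to the diagonal matrices that list the entries of $\sigma_iH_m(Z_i)$. Each entry has second moment $O(1)$, and $k^{m/2}\le s^{j/2}$.

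In the dense case, apply it to the matrices $\sigma_iH_m(Z_i)$ themselves. Both sides have length at most $d^j$, so the spectral norm is at most $d^j$ times the largest entry. For a unit vector $y$, summing (\ref{eq:hyper}) over the rows gives $\E\|H_m(Z)y\|_2^2=O(d^j)$, and the same holds for the transpose. So $\kappa=O(nd^j)$. This proves the first bound in (\ref{eq:rad}). When $n\ge n_j$, its two terms are $O(\eps)$ and $O(\eps^2\log^j(1/\eps))$.

Every component of $\Phi$ carries a factor of at most $1/L$. Therefore
\[
\E\Big\|\frac1n\sum_i\sigma_i\Phi(Z_i)\Big\|_\B^*=O(R\eps/L)=o(\eps/\sqrt L).
\]
By Fact \ref{fact:contract} and Markov's inequality, it remains to bound the population versions of (\ref{eq:R1}) and (\ref{eq:R2}).

We have $\E H_m(Z)=\E h_m(\ip zZ)\,z^{\otimes m}$, so (\ref{eq:moments}) gives $\|\E\Phi(Z)\|_2\le(2M+o(1))\eps$. Next let $Y=\ip B{\Phi(Z)}$ with $\|B\|_2\le1$, and let $q=L^2$. By (\ref{eq:hyper}), $(\E|Y|^q)^{1/q}\le C_0$ for some $C_0=C_0(j)$. Take $C_1=\max(3M,eC_0)$. Then
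\[
\E(|Y|-C_1)_+\le C_1^{1-q}\,\E|Y|^q\le C_1e^{-L^2}=C_1\eps^2.
\]
This proves (\ref{eq:R1}) and (\ref{eq:R2}).

The coordinates of $Z$ are $O(1)$-subgaussian, so $\E\|\frac1n\sum_i\sigma_iZ_i\|_\U^*=O(L^{1/8}s^{j/2}\sqrt{\log d/n})=O(\eps L^{1/8})$. Fact \ref{fact:contract} and Markov's inequality now give (\ref{eq:R3}).
\end{proof}

\section{An algorithm for finding the visible directions}\label{sec:visible}

Given a corrupted sample $X_1,\dots,X_n$, we estimate the mean and the excess variance along $u$ by
\[
\widehat\nu(u)=\frac{\sqrt e}n\sum_i\sin\ip u{X_i},\qquad\widehat r(u)=2-\frac{2\sqrt e}n\sum_i\cos\ip u{X_i}.
\]
Let $\eta=\eps\sqrt L$. All of our algorithms rest on the following theorem.

\begin{theorem}\label{thm:visible}
Fix $M\ge1$. There are constants $R,c$ such that the following holds for every $M$-weak $G(z,\nu,r)$ and every $n\ge n_j$, except with probability $2e^{-c\eps^2n}$ over the clean sample. For every $\eps$-corruption of it, \textsc{FindDirections} efficiently returns a list $V\subseteq\U$ of at most $R^2$ vectors, and:
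\begin{enumerate}
\item[(i)] For all $u\in\U$, we have $|\widehat\nu(u)-\nu\ip uz|\le\eta$ and $|\widehat r(u)-r\ip uz^2|\le\eta$.
\item[(ii)] For every unit vector $u$ with $\|u\|_1\le M\sqrt k$ and $\|u\|_V^*\le1/R$, and every extremal $P$,
\[
\frac{\nu\ip uz}LP'(0)+\frac{r\ip uz^2}{2L^2}P''(0)<(1+\gamma)\eps.
\]
\end{enumerate}
\end{theorem}

\subsection{The algorithm}
Let $K=5C_1+2$ and $\tau=K\eps/R$, where $R$ is chosen at the end of the proof. For a tuple $T$, define its \emph{large part} $A$ as follows. In the sparse case, $A_m$ keeps the entries of $T_m$ of magnitude above $\tau k^{-m/2}$. In the dense case, it keeps the singular values above $\tau$ of the matrix that defines $N$. In both cases,
\begin{equation}\label{eq:large}
N^*(T_m-A_m)\le\tau,\qquad N(A_m)\le\|A_m\|_2^2/\tau,\qquad\ip AT=\|A\|_2^2.
\end{equation}

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{FindDirections}{$X_1,\dots,X_n$}
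\State Set $w_i=1$ for all $i$.
\State Let $T=\frac1n\sum_iw_i\Phi(X_i)$, and let $A$ be its large part.\label{line:top}
\If{$\|A\|_2>K\eps$}
\State Let $B=K\eps A/\|A\|_2^2$ and $y_i=(|\ip B{\Phi(X_i)}|-C_1)_+$.
\State Let $y_{\max}=\max\{y_i:w_i>0\}$. If it is zero, return the empty list.
\State Replace each $w_i$ by $w_i(1-y_i/y_{\max})$ and go to line \ref{line:top}.
\EndIf
\State View each $A_m$ as a $d\times d^{m-1}$ matrix.
\State \textbf{return} the list $V$ of their left singular vectors with singular value above $\tau$.
\EndFunction
\end{algorithmic}
\caption{Finding the visible directions}
\end{algorithm}

Each pass sets another weight to zero, so there are at most $n+1$ passes.

\subsection{Proof of Theorem \ref{thm:visible}}
Apply Fact \ref{fact:blowup}, with distance $\gamma\eps n/8$, to the set of samples that satisfy (\ref{eq:R1})--(\ref{eq:R3}). Except with probability $2e^{-c\eps^2n}$, we obtain points $Z_1,\dots,Z_n$ that satisfy these conditions and agree with $X_1,\dots,X_n$ outside a set $\Sbad$ of at most $h\eps n$ indices. Let $\Sgood$ be its complement. The rest of the argument is deterministic. Write $w_i'=w_i$ on $\Sgood$ and $w_i'=0$ on $\Sbad$.

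\begin{lemma}\label{lem:filter}
The algorithm ends with $\|A\|_2\le K\eps$ and $\frac1n\sum_i(1-w_i')\le(1+L^{-1/2})h\eps$.
\end{lemma}
\begin{proof}
We show by induction that $\sum_{\Sgood}(1-w_i)\le L^{-1/2}\sum_{\Sbad}(1-w_i)$. This implies the stated bound on $w'$, and that bound is at most $2\eps$.

Suppose that $\|A\|_2>K\eps$. By (\ref{eq:large}), $B\in\B$ and $\ip BT=K\eps$. By (\ref{eq:R1}) and (\ref{eq:R2}), the good points contribute
\[
\frac1n\sum_i\ip B{\Phi(Z_i)}-\frac1n\sum_i(1-w_i')\ip B{\Phi(Z_i)}\le C_1\eps+2C_1\eps+\eps
\]
to this inner product. The bad points contribute at most $2C_1\eps+\frac1n\sum_{\Sbad}w_iy_i$. By the choice of $K$, we get $\frac1n\sum_{\Sbad}w_iy_i\ge\eps$, and in particular $y_{\max}>0$. On the other hand, $\frac1n\sum_{\Sgood}w_iy_i\le\eps/\sqrt L$ by (\ref{eq:R2}). Point $i$ loses weight $w_iy_i/y_{\max}$, so the induction goes through.
\end{proof}

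At the end $\|A\|_2\le R\tau$, so $|V|\le R^2$. In the sparse case $A_m$ has at most $R^2k^m\le R^2s^j$ nonzero entries, and hence so does each of its left singular vectors in $V$. In the dense case every unit vector has $\ell_1$ norm at most $\sqrt s$. Thus $V\subseteq\U$.

For (i), let $a=\ip uz$ and $Z\sim G$. By (\ref{eq:proj}),
\[
\sqrt e\,\E\sin\ip uZ=a\nu+o(\eps),\qquad\sqrt e\,\E\cos\ip uZ=1-a^2r/2+o(\eps).
\]
Sampling changes each average by at most $\eps L^{1/4}$, by (\ref{eq:R3}), and the bad points change it by at most $4\eps$. The total error is $o(\eta)$.

For (ii), we bound $J=\frac1n\sum_iw_iP(\ip u{X_i}/L)$ from both sides. The singular value decomposition of the $d\times d^{m-1}$ matrix $A_m$ gives
\[
\ip{A_m}{u^{\otimes m}}^2\le\|A_m^Tu\|_2^2\le\tau^2+\|A_m\|_2^2/R^2\le2\tau^2.
\]
Since $N(u^{\otimes m})\le M^m$, (\ref{eq:large}) then gives $|\ip{T_m}{u^{\otimes m}}|\le3M^{2j}\tau$. Use (\ref{eq:expand}) with $\ell=L$, and note that $c_0=\E P(g/L)\ge0$ and $w_i\le1$. We obtain
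\begin{equation}\label{eq:Jup}
J\le\E P(g/L)+C_2\tau,
\end{equation}
where $C_2$ depends only on $j$ and $M$.

In the other direction, $P\ge0$ allows us to drop the bad points. Since $0\le f_P\le h$, Lemma \ref{lem:filter} and (\ref{eq:R3}) give
\begin{equation}\label{eq:Jlow}
J\ge\frac1n\sum_iw_i'f_P(\ip u{Z_i})\ge\E f_P(\ip uZ)-(h^2+o(1))\eps.
\end{equation}
By continuity, $P\le h$ on $[-1-c',1+c']$ for some constant $c'>0$. By (\ref{eq:proj}) and Gaussian concentration, $\Pr[|\ip uZ|>x]\le2e^{-(1-o(1))x^2/2}$ for $x\ge L$. Integrating from $(1+c')L$ yields
\[
\E P(\ip uZ/L)-\E f_P(\ip uZ)\le\eps^{(1+c')^2-o(1)}=o(\eps).
\]
Choose $R=\max(1,4C_2K/\gamma)$, which is legitimate because $C_2$ and $K$ do not depend on $R$. Since $h^2\le1+\gamma/2$, combining the last display with (\ref{eq:Jup}) and (\ref{eq:Jlow}) gives
\[
\E P(\ip uZ/L)-\E P(g/L)\le(1+3\gamma/4+o(1))\eps.
\]
Now (ii) follows from (\ref{eq:proj}) and Lemma \ref{lem:linear}.\qed

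\section{An algorithm for detection at the threshold}\label{sec:detect}

\begin{proof}[Proof of Theorem \ref{thm:detect}(a)]
The hypothesis forces $\alpha\ge1$. Let $\rho_0$ have the sign of $\rho$ and satisfy $\alpha|\rho_0|=(1+\gamma)\eps L^2$. Replace each $X_i$ by $\sqrt{\rho_0/\rho}\,X_i+\sqrt{1-\rho_0/\rho}\,\xi_i$, with fresh $\xi_i\sim\normal(0,I)$. The true distribution is now $\normal(0,I)$ or $G(v,0,\rho_0)$, and both are $2$-weak. Run \textsc{FindDirections} with $M=2$. Report a spike if and only if $|\widehat r(u)|>\eta$ for some $u\in V$.

Assume the conclusions of Theorem \ref{thm:visible}. If there is no spike, then by (i) none is reported. Suppose there is one. If $\|v\|_V^*\le1/R$, then (ii), applied to $u=v$ and the polynomial attaining $\alpha$, gives $\alpha|\rho_0|/L^2<(1+\gamma)\eps$, which is false. So some $u\in V$ has $|\ip uv|>1/R$. By (i), $|\widehat r(u)|\ge|\rho_0|/R^2-\eta$, and this exceeds $\eta$ because $\eta=o(|\rho_0|)$.
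\end{proof}

\section{An algorithm for sparse mean estimation with sharp error}

\subsection{Estimating a weak mean}

\begin{proposition}\label{prop:weakmean}
Fix $M\ge1$. Let $G(z,\nu,r)$ be $M$-weak, where $z$ is $Mk$-sparse and $|r|\le M\eps$, and let $n\ge n_j$. Except with probability $2e^{-c\eps^2n}$ over the clean sample, for every $\eps$-corruption an efficient algorithm finds $\widehat\Delta$ with $\|\widehat\Delta-\nu z\|_2\le(1+\gamma/2)e_j$.
\end{proposition}
\begin{proof}
Apply Theorem \ref{thm:visible} with $\gamma/4$ in place of $\gamma$ and $M'=2jM^{3/2}$ in place of $M$. Let $\widehat\Delta$ be the point of least $\ell_2$ norm in the convex set
\[
\big\{x:\ \|x\|_1\le M^{3/2}\eps L\sqrt k,\quad|\ip xy-\widehat\nu(y)|\le\eta\ \text{ for all }y\in V\big\}.
\]
By (i), this set contains $\Delta=\nu z$. By minimality, $\ip{\Delta-\widehat\Delta}{\widehat\Delta}\ge0$.

Let $b=\|\Delta-\widehat\Delta\|_2$. We may assume that $b\ge e_j$. Then $u=(\Delta-\widehat\Delta)/b$ satisfies
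\[
\|u\|_1\le2\beta_jM^{3/2}\sqrt k\le M'\sqrt k,\qquad\|u\|_V^*\le2\eta/b=o(1),\qquad\nu\ip uz=b+\ip u{\widehat\Delta}\ge b.
\]
Part (ii), for the polynomial attaining $\beta_j$, gives $\beta_jb/L\le(1+\gamma/4)\eps+O(\eps/L^2)$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}(a)}
We maintain a number $b$ and a $k$-sparse vector $\mu_0$ on the grid $(\eps/\sqrt k)\mathbb Z^d$ with $\|\mu_0-\mu\|_2\le b$. By Hoeffding's inequality, the coordinatewise median is within $1$ of $\mu$ in every coordinate, except with probability $2de^{-cn}$. Apply $\mathrm{top}_k$ to it and round toward zero onto the grid. By (\ref{eq:top}), we may start with $b=3\sqrt k$.

Draw $\xi_i\sim\normal(0,I)$ once. In each round, let
\[
\theta=\min(1,20e_j/b),\qquad Y_i=\theta(X_i-\mu_0)+\sqrt{1-\theta^2}\,\xi_i.
\]
For fixed $(\mu_0,b)$, this is an $\eps$-corrupted sample from $\normal(\theta(\mu-\mu_0),I)$. Its mean is $2k$-sparse and has norm at most $40\eps L$. Proposition \ref{prop:weakmean} with $M=40$ therefore gives a vector $\mu'=\mu_0+\widehat\Delta/\theta$ within $(1+\gamma)e_j/\theta$ of $\mu$.

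If $\theta=1$, we output $\mu'$. Otherwise its error is at most $b/10$, and $b>20e_j\ge20\eps$. After applying $\mathrm{top}_k$ and rounding, the error is at most $b/5+\eps\le b/2$. We take this vector as the new $\mu_0$ and halve $b$. There are $O(\log(k/\eps))$ rounds.

The pair $(\mu_0,b)$ depends on the data, but only $\exp(O(k\log(d/\eps)))$ pairs satisfy the invariant. By a union bound and the choice of $n$, the median bound and Proposition \ref{prop:weakmean} for all these pairs hold simultaneously with probability $1-\delta$.\qed

\section{An algorithm for spike recovery with sharp error}\label{sec:recover}

\subsection{From a spike to a mean}
Let $\psi(a)=\sqrt{2/\pi}\,\rho a/\sqrt{1+\rho a^2}$, so that $e_*=e_j/\psi(1)$. For $a>0$, the function $\psi(a)$ is increasing and $\psi(a)/a$ is decreasing.

Let $X\sim\normal(0,I+\rho vv^T)$, and write $v=au+a'z$, where $u,z$ are orthonormal, $a>0$ and $a'=\sin(u,v)$. By Gaussian conditioning we may write
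\begin{equation}\label{eq:condition}
\ip uX=\sqrt{1+\rho a^2}\;t,\qquad\ip zX=\sqrt{\pi/2}\,\psi(a)a'\,t+\sqrt{1+r_0}\;g,\qquad r_0=\frac{\rho a'^2}{1+\rho a^2}.
\end{equation}
The rest of $X$ is an independent standard Gaussian. For $\theta\in(0,1]$ and fresh $g'\sim\normal(0,1)$, $\xi\sim\normal(0,I)$, define
\begin{equation}\label{eq:fold}
Y=\theta\big(\sgn\ip uX\,(I-uu^T)X+g'u\big)+\sqrt{1-\theta^2}\,\xi.
\end{equation}
By (\ref{eq:condition}), $Y\sim G(z,\nu,r)$ with $W=\sqrt{\pi/2}\,|t|$ and
\begin{equation}\label{eq:foldlaw}
\nu z=\theta\psi(a)(v-au),\qquad r=\theta^2r_0=\frac{\pi\nu^2}{2\rho a^2}.
\end{equation}
If $a'=0$, then $Y\sim\normal(0,I)$ and the choice of $z$ is immaterial.

\subsection{Proof of Theorem \ref{thm:recover}(a)}
To \emph{round} a unit vector, move each coordinate toward zero to a multiple of $e_*/(2\sqrt d)$ and normalize. This moves the vector by at most $e_*=o(1)$ and does not enlarge its support.

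\paragraph{Initialization}
Run the algorithm of Section \ref{sec:detect}, and keep its $\rho_0$, $R$ and $\widehat r$. We showed that some vector in $V$ has correlation above $1/R$ with $v$ in absolute value. By (i), the maximizer of $\widehat r$ over $V$ has correlation at least $1/(2R)$. Delete its entries of magnitude below $1/(4R\sqrt k)$. This changes its inner product with $v$ by at most $1/(4R)$. Normalizing and rounding gives a $16R^2k$-sparse unit vector $u$ with $|\ip uv|\ge a_0:=1/(5R)$.

\paragraph{One round}
We maintain a number $b$, initially $1$, and a rounded $16R^2k$-sparse unit vector $u$ with $|\ip uv|\ge a_0$ and $\sin(u,v)\le b$. Choose the sign of $v$ so that $a=\ip uv>0$. Since $u\in\U$, part (i) shows that $\widehat a=\sqrt{\widehat r(u)/\rho_0}$ equals $(1+o(1))a$. The monotonicity properties of $\psi$ give $\psi(\widehat a)=(1+o(1))\psi(a)$ and $a\psi(1)\le\psi(a)\le\psi(1)$.

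Let $K'=30/a_0$ and $\theta=\min(1,K'e_*/b)$. Apply (\ref{eq:fold}) to each of the original samples. In (\ref{eq:foldlaw}) we have $\nu\le K'e_j=O(\eps L)$. Since $\rho\ge\rho_0$, it follows that $r=O(\eps)$. Also $z$ is $O(k)$-sparse. So Proposition \ref{prop:weakmean} applies and gives an estimate $\widehat\Delta$ of $\nu z$. Put
\[
u'=u+\frac{\widehat\Delta}{\theta\,\widehat a\,\psi(\widehat a)}.
\]
Then
\begin{equation}\label{eq:round}
\sin(u',v)\le\|au'-v\|_2=\Big\|\frac{(1+o(1))\widehat\Delta}{\theta\psi(a)}-(v-au)\Big\|_2\le o(b)+\big(1+\tfrac\gamma2+o(1)\big)\frac{e_*}{\theta a}.
\end{equation}

If $\theta=1$, then $b\le K'e_*=o(1)$ and $a=1-o(1)$. The right side of (\ref{eq:round}) is then at most $(1+\gamma)e_*$, and we output $u'/\|u'\|_2$.

If $\theta<1$, the right side is at most $b/15$. Apply (\ref{eq:top}) to $y=u'/\|u'\|_2$ and $x=\ip yvv$, which has norm at least $2/3$. This gives $\sin(\mathrm{top}_k(u'),v)\le b/5$. Normalizing and rounding adds at most $e_*\le b/30$. We take the result as the new $u$ and halve $b$, which preserves the invariant.

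\paragraph{Success probability}
There are $O(\log(1/e_*))$ rounds, and $\exp(O(k\log(d(1+\rho)/\eps)))$ pairs $(u,b)$ satisfy the invariant. For each fixed pair, the clean images under (\ref{eq:fold}) are i.i.d., and at most $\eps n$ of them are corrupted. A union bound over the pairs completes the proof.\qed

\begin{thebibliography}{DGKL26}\small
\bibitem[BB20]{BB20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
\bibitem[BR13]{BR13} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
\bibitem[CDG+22]{CDG22} Y.~Cheng, I.~Diakonikolas, R.~Ge, S.~Gupta, D.~Kane and M.~Soltanolkotabi. Outlier-robust sparse estimation via non-convex optimization. arXiv:2109.11515.
\bibitem[CGR18]{CGR18} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.
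\bibitem[DBS17]{DBS17} S.~Du, S.~Balakrishnan and A.~Singh. Computationally efficient robust estimation of sparse functionals. arXiv:1702.07709.
\bibitem[DGKL26]{DGKL26} I.~Diakonikolas, C.~Gao, D.~Kane and Y.~Luo. Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
\bibitem[DK23]{DK23} I.~Diakonikolas and D.~Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge, 2023.
\bibitem[DKK+18]{DKK18} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. SODA, 2018.
\bibitem[DKK+19]{DKK19} I.~Diakonikolas, D.~Kane, S.~Karmalkar, E.~Price and A.~Stewart. Outlier-robust high-dimensional sparse estimation via iterative filtering. NeurIPS, 2019.
\bibitem[DKK+22]{DKK22} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia and T.~Pittas. Robust sparse mean estimation via sum of squares. arXiv:2206.03441.
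\bibitem[DKK+24]{DKK24} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia and T.~Pittas. Robust sparse estimation for Gaussians with optimal error under Huber contamination. arXiv:2403.10416.
\bibitem[DKP20]{DKP20} I.~Diakonikolas, D.~Kane and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
\bibitem[DKP26]{DKP26} I.~Diakonikolas, D.~Kane and T.~Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem[IP26]{IP26} G.~Iakovidis and A.~Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
\bibitem[JV26]{JV26} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
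\bibitem[Li17]{Li17} J.~Li. Robust sparse estimation tasks in high dimensions. arXiv:1702.05860.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[MW21]{MW21} C.~Mao and A.~Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem[Riv90]{Riv90} T.~Rivlin. \emph{Chebyshev Polynomials}, second edition. Wiley, 1990.
\bibitem[Tal95]{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ.\ Math.\ IH\'ES, 1995.
\bibitem[Tro16]{Tro16} J.~Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
\bibitem[VPHK26]{VPHK26} K.~Verchand, A.~Pensia, S.~Haque and R.~Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
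\end{thebibliography}

\appendix

\section{Matching computational barriers}\label{app:lower}

\subsection{The cost of matching moments}

\begin{lemma}\label{lem:match}
Fix $\zeta>0$, and let $|\nu|,|r|\le\eps L^3$. There is a distribution $F$ on $\R$ whose first $2j+1$ moments are those of $\normal(0,1)$, such that $\chi^2(F,\normal(0,1))\le\eps^{-C}$ and
\[
\dtv\big(F,\normal(\nu,1+r)\big)\le(\beta_j+\zeta)\frac{|\nu|}L+\big(\alpha_j^{\sgn r}+\zeta\big)\frac{|r|}{L^2}.
\]
\end{lemma}
\begin{proof}
We work with linear functionals on the polynomials of degree at most $2j+1$. Let $\Lambda(P)$ be one of $\pm P'(0)$ and $\pm P''(0)/2$, and let $\lambda$ be its maximum on $\Pj$. By reflection, $\lambda=\beta_j$ for both $P'(0)$ and $-P'(0)$.

We claim that $\Lambda(P)=\int P\,d(\pi_1-\pi_2)$ for some finitely supported nonnegative measures $\pi_1,\pi_2$, where $\pi_1$ lives on $[-1,1]$ and has mass at most $\lambda+\zeta/4$. The functionals of this form make up a convex set. If $\Lambda$ is not in it, there is a nonzero $P$ with $\Lambda(P)\ge\int P\,d(\pi_1-\pi_2)$ for all such measures. Since $\pi_2$ is unconstrained, $P\ge0$ on $\R$, and so $\deg P\le2j$. Scale $P$ so that its maximum on $[-1,1]$ is $1$. Then $P\in\Pj$ and $\Lambda(P)\ge\lambda+\zeta/4$, a contradiction.

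Let $\ell=(1-\zeta')L$ for a small constant $\zeta'>0$, and let $\kappa=|\nu|/L+|r|/L^2$. Combining two of these representations, we get a signed measure $\pi$ with
\[
\int P\,d\pi=\frac\nu\ell P'(0)+\frac r{2\ell^2}P''(0).
\]
It has total variation $O(\kappa)$ and is supported on a fixed finite set. Its positive part lives on $[-1,1]$ and, for small enough $\zeta'$, has mass at most $(\beta_j+\zeta/2)|\nu|/L+(\alpha_j^{\sgn r}+\zeta/2)|r|/L^2$.

Let $S$ be the linear map that replaces a unit atom at $x$ by the uniform distribution on $[\ell x,\ell x+1]$. This changes the integral only slightly: $\int P(x/\ell)\,dS\pi=\int P\,d\pi+O(\kappa|P|/L)$. By Lemma \ref{lem:linear}, the functional
\[
P\mapsto\int P(x/\ell)\,d\big(\normal(\nu,1+r)-\normal(0,1)-S\pi\big)
\]
therefore has norm $o(\kappa)$. Fix $2j+2$ distinct points $x_i\in[-1,1]$. The functionals $P\mapsto\int P(x/\ell)\,dS\delta_{x_i}$ converge to the evaluations at the $x_i$, which form a basis. So the displayed functional equals $P\mapsto\int P(x/\ell)\,dS\pi'$ for a signed measure $\pi'$ on these points with total variation $o(\kappa)$.

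Set $F=\normal(\nu,1+r)-S(\pi+\pi')$. It has mass $1$ and the required moments. Density is subtracted only on $|x|\le\ell+1$, and the amount is $O(\kappa)=O(\eps L^2)$. The density of $\normal(\nu,1+r)$ there is at least $\eps^{(1-\zeta')^2+o(1)}$, so $F\ge0$. The total variation distance is at most the mass of the positive part of $\pi+\pi'$, which gives the stated bound. Finally, $S(\pi+\pi')$ has density $O(1)$ and is supported on $|x|=O(L)$, which gives the bound on $\chi^2$.
\end{proof}

\subsection{Hiding a sparse direction}
Let $z,z'$ be independent and uniform among the vectors with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Let $H$ be the size of the intersection of their supports, and let $\theta=\sqrt s/k\le1$. Comparing the hypergeometric variable $H$ with a binomial gives
\[
\E e^{\sqrt s\ip z{z'}}=\E(\cosh\theta)^H\le\exp\Big(\frac{k^2}d(\cosh\theta-1)\Big)\le e^{s/d}\le e.
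\]
By symmetry,
\begin{equation}\label{eq:overlap}
\E\exp\big(\sqrt s\,|\ip z{z'}|/2\big)\le6.
\end{equation}
For $k\ge2$, this remains true, with the same $s$, if $z$ is drawn with $(d-1,k-1)$ in place of $(d,k)$, since $\min(d-1,(k-1)^2)\ge s/4$.

Let $t$ be a random label, which may be constant. For each $t$, let $F_t$ match $2j+1$ moments of $\normal(0,1)$ and satisfy $\chi^2(F_t,\normal(0,1))\le\chi:=\eps^{-C}$. Let $Q_z$ be the law of $(t,X)$, where given $t$, the vector $X$ has law $F_t$ along $z$ and is an independent standard Gaussian on $z^\perp$. Under $Q_0$, the vector $X$ is a standard Gaussian independent of $t$. The next lemma is a standard computation \cite{DKS17,MW21}. We include it because we need the exact exponent.

\begin{lemma}\label{lem:hide}
There is a $c>0$ such that the following hold whenever $\eps\ge s^{-c}$.
\begin{enumerate}
\item[(i)] Answer the at most $\exp(s^c)$ queries of an SQ algorithm with their expectations under $Q_0$. With probability $1-o(1)$ over $z$, all these answers are valid for $Q_z$ with tolerance $s^{-(j+1-\gamma)/2}$.
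\item[(ii)] Suppose that the label is constant and $n\le s^{j+1-\gamma}$. Every polynomial of degree at most $s^c$ with mean $0$ and variance $1$ under $Q_0^{\otimes n}$ has mean $o(1)$ under $\E_zQ_z^{\otimes n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypothesis forces $s\to\infty$ as $\eps\to0$. Let $D=s^{2c}$, and choose $c$ so small that $\chi(2D)^{2j+2}\le s^{\gamma/2}$. The likelihood ratio is
\[
\mathcal L_z=\frac{dQ_z}{dQ_0}=1+\sum_{m\ge2j+2}a_m(t)\frac{h_m(\ip zX)}{\sqrt{m!}},\qquad\sum_ma_m(t)^2\le\chi.
\]
Write $\omega=\ip z{z'}$. Under $Q_0$, terms of different degrees are orthogonal, and $\E h_m(\ip zX)h_m(\ip{z'}X)=m!\,\omega^m$. Hence $|\E_{Q_0}(\mathcal L_z-1)(\mathcal L_{z'}-1)|\le\chi|\omega|^{2j+2}$.

For (i), let $\tau_0=s^{-(j+1-\gamma)/2}$ and fix a query $f$. Let $S$ be the set of $z$ with $\E_{Q_z}f-\E_{Q_0}f>\tau_0$, and let $p=\Pr[z\in S]$. By Cauchy--Schwarz and (\ref{eq:overlap}),
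\[
p^2\tau_0^2\le\E_{Q_0}\big(\E_z\mathbf 1_S(z)(\mathcal L_z-1)\big)^2\le p^2\chi(D^2/s)^{j+1}+6\chi e^{-D/2}.
\]
The first term on the right is at most $p^2\tau_0^2/2$, so $p\le e^{-D/5}$. The same holds for $-f$. The queries do not depend on $z$, and there are at most $e^{\sqrt D}$ of them, so a union bound proves (i).

For (ii), by Cauchy--Schwarz it suffices to bound the squared norm of the projection of $\E_z\prod_{i\le n}\mathcal L_z(X_i)-1$ onto degrees at most $D$. A term that involves $q$ samples has degree at least $(2j+2)q$. By (\ref{eq:overlap}), $\E|\omega|^l\le6(2D/\sqrt s)^l$ for integers $l\le D$. So the squared norm is at most
\[
\sum_{1\le q\le D/(2j+2)}(n\chi)^q\,\E|\omega|^{(2j+2)q}\le6\sum_{q\ge1}\Big(\frac{n\chi(2D)^{2j+2}}{s^{j+1}}\Big)^q\le6\sum_{q\ge1}s^{-\gamma q/2}=o(1).\qedhere
\]
\end{proof}

In (i), the output of the algorithm is independent of $z$. Every fixed unit vector $y$ has $\E\ip yz^2\le1/(d-1)$. So if the output is a vector $y$, then with probability $1-o(1)$,
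\begin{equation}\label{eq:blind}
\sin(y,z)=1-o(1).
\end{equation}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorems \ref{thm:detect}(b) and \ref{thm:recover}(c)]
Apply Lemma \ref{lem:match} with $\nu=0$, $r=\rho$ and $\zeta=\gamma^2/2$, and take $v=z$. Then
\[
\dtv\big(Q_v,\normal(0,I+\rho vv^T)\big)\le(\alpha+\zeta)|\rho|/L^2\le(1-\gamma/2)\eps.
\]
By Lemma \ref{lem:hide}(i), the same answers are valid under both hypotheses with probability $1-o(1)$, so detection is SQ-hard. Part (ii) gives the low-degree statement, and (\ref{eq:blind}) gives the statement about recovery.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}(b)]
Apply Lemma \ref{lem:match} with $\nu=(1-\gamma/2)e_j$, $r=0$ and $\zeta=\gamma/4$. Since $\beta_j\ge1/2$, we get $\dtv(Q_z,\normal(\nu z,I))\le(1-\gamma^2/4)\eps$. By Lemma \ref{lem:hide}(i) and (\ref{eq:blind}), with probability $1-o(1)$ the answers are valid and
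\[
\|\widehat\mu-\nu z\|_2\ge\nu\sin(\widehat\mu,z)>(1-\gamma)e_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recover}(b)]
Let $u$ be the first basis vector, and let $z$ be a random $(k-1)$-sparse vector as above on the other coordinates. Let $v=au+a'z$ be the unit vector with $a>0$ and $a'=(1-\gamma/2)e_*=o(1)$.

Take the variable $t$ in (\ref{eq:condition}), which is a fixed multiple of the first coordinate, as the label. Given $t$, the law of $\ip zX$ is $\normal(\nu_t,1+r_0)$, where $\nu_t=\sqrt{\pi/2}\,\psi(a)a't$. We have
\[
\E|\nu_t|=\psi(a)a'\le(1-\gamma/2)e_j,\qquad r_0=\frac{\pi(\psi(a)a')^2}{2\rho a^2}=O(\eps).
\]
For $|t|\le2L$ we have $|\nu_t|\le\eps L^3$, and we take $F_t$ from Lemma \ref{lem:match} with $\zeta=\gamma/4$. That construction is measurable in $t$. For $|t|>2L$, which has probability at most $2\eps^4$, we take $F_t=\normal(0,1)$. Averaging over $t$,
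\[
\dtv\big(Q_z,\normal(0,I+\rho vv^T)\big)\le(1-\gamma^2/4)\eps+O(\eps/L^2)+2\eps^4\le\eps.
\]
Now apply Lemma \ref{lem:hide}(i), and let $y$ be the output $\widehat v$ with its first coordinate set to zero. Projecting onto $u^\perp$ shows that $\sin(\widehat v,v)\ge a'\sin(y,z)$. By (\ref{eq:blind}), this exceeds $(1-\gamma)e_*$ with probability $1-o(1)$.
\end{proof}

\end{document}
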